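\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,endnotes}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\begin{document}

\title{Traffic Light Queues and Optimal Signals\\ for Log-Concave Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cars join a line in discrete time, at a signal that cannot see them. Which
signal keeps the longest line shortest? For i.i.d.\ arrivals with a
log-concave distribution function, no signal is more likely to hold the line
to $k$ cars for $n$ steps than an evenly spaced signal with $k$ extra greens.
If a Cram\'er condition also holds, even spacing is asymptotically optimal,
with an explicit limit law. For Bernoulli($p$) arrivals with $p<1/2$, we
answer a question of Finch and Louchard by finding, up to $o(1)$, the least
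expected maximum over all strategies that are green half the time on average.
No deterministic strategy gains more than $o(1)$ over alternation, but one
coin toss adapted to the horizon does, for infinitely many $n$. In the same
model we prove their conjectures for $\ell$-blocks. Where two Bernoulli
streams cross, the overflow rate is minimized by an evenly spaced signal, and
for some intensities by no periodic signal.
\end{abstract}

Let $a_1,a_2,\ldots$ be i.i.d.\ nonnegative integers with distribution
function $F$, where $0<F(0)<1$. In slot $t$, $a_t$ cars arrive. A
\emph{signal} is a word $g=g_1\cdots g_n$ of nonnegative integers, and at most
$g_t$ cars leave in slot $t$. Thus $0$ is red (R), $1$ is green (G), and
larger values represent several open lanes. A \emph{red/green} signal uses
only $0$ and $1$. We call $|g|=g_1+\cdots+g_n$ the number of greens.
Put\endnote{For Bernoulli arrivals this is the recursion of \cite{FL1,FL2}.
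For batch arrivals, part of the traffic literature lets a whole batch pass
when it finds an empty line and a green light. We do not treat that variant.}
\[
S_0=0,\qquad S_t=\max\{S_{t-1}+a_t-g_t,0\},\qquad
M_n=\max_{t\le n}S_t=\max_{0\le i\le j\le n}\sum_{i<t\le j}(a_t-g_t),
\]
and write $Z_k(g)=\PP\{M_n\le k\}$ for integers $k\ge0$. A random signal is
always independent of the arrivals.

Finch and Louchard \cite{FL1,FL2} take Bernoulli($p$) arrivals with
$p<q=1-p$, and repeat the word $\mathrm{R}^\ell\mathrm{G}^\ell$. The limit law
of $M_n$ is proved for $\ell=1$ in \cite{Fi}. It is obtained heuristically for
$\ell=2,3$ in \cite{FL1}, and numerically for larger $\ell$ in \cite{FLLM}.
Alternation ($\ell=1$) has the least expected maximum among the strategies
compared in \cite{FL2}. That paper ends by asking whether any strategy,
deterministic or random, does better while keeping the two colors equally
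likely.

We optimize over all signals. The \emph{balanced} signal of slope $\alpha\ge0$
and phase $\phi$ is
\[
b_t=\lfloor\alpha t+\phi\rfloor-\lfloor\alpha(t-1)+\phi\rfloor ;
\]
slope $1/2$ is alternation. Our standing hypothesis is
\begin{equation}\label{LC}
F(x-1)F(x+1)\le F(x)^2\qquad(x=1,2,\ldots).
\end{equation}
It holds for Bernoulli, binomial and Poisson arrivals, and for every
nonincreasing probability mass function. The first result is exact and needs
no stability assumption.

\begin{theorem}\label{T1}
Assume \eqref{LC}. Let $n\ge1$ and $k\ge0$, and let $g$ be any signal of
length $n$. Every balanced signal $b$ of length $n$ and slope $(|g|+k)/n$
satisfies
\[
Z_k(g)\le Z_k(b).
\]
Conversely, if this holds for all $n$, $k$ and $g$ (several lanes allowed),
then \eqref{LC} holds.
\end{theorem}

Since $M_n$ is typically of order $\ln n$, the extra greens cost little. To
say how little, let $Y_t=a_1+\cdots+a_t-\alpha t$ and assume Cram\'er's
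condition:
\begin{equation}\label{Cr}
\EE e^{\gamma Y_1}=1\ \text{ for some }\gamma>0,\qquad
\EE e^{sY_1}<\infty\ \text{ for some }s>\gamma .
\end{equation}
For Bernoulli arrivals this means $p<\alpha<1$. Let $\delta$ be the reciprocal
of the denominator of $\alpha$, with $\delta=0$ for irrational $\alpha$. Define
\begin{equation}\label{muH}
\mu=\EE\,Y_1e^{\gamma Y_1},\qquad
H=\exp\Big(-\sum_{m\ge1}\frac1m\,\EE\min\{1,e^{\gamma Y_m}\}\Big),
\end{equation}
\[
\kappa=\frac{(1-e^{-\gamma})H^2}{\mu}
\left(\frac{\delta}{2\sinh(\gamma\delta/2)}\right)^2 .
\]
Expressions in $\delta$ are read as limits when $\delta=0$.

\begin{theorem}\label{T2}
Assume \eqref{LC} and \eqref{Cr}, and let $b$ be balanced of slope $\alpha$
and length $n$. As $n\to\infty$, uniformly in $k$ and in the phase,
\[
Z_k(b)=\exp(-\kappa ne^{-\gamma k})+o(1).
\]
There is a constant $C=C(F,\alpha)$ such that every deterministic or random
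signal $g$ of length $n\ge2$ satisfies
\begin{equation}\label{dom}
\sum_{k\ge0}\big(\EE Z_k(g)-Z_k(b)\big)^+\le
C\,\frac{(\Delta+\ln n)\ln n}{n},\qquad \Delta=\EE(|g|-\alpha n)^+ .
\end{equation}
\end{theorem}

Thus no strategy with $\Delta=o(n/\ln n)$ gains more than $o(1)$ over the
balanced signal, either in distribution or in mean. For $\alpha=1/2$ this
covers every deterministic signal with at most $n/2$ greens. It also covers
every random one for which $|g|$ has mean $n/2$ and variance
$o(n^2/\ln^2n)$. Just beyond this range the answer changes. Let $\xi$ satisfy
$\PP\{\xi\le z\}=\exp(-e^{-\gamma z})$, and put
$\psi(x)=\EE\lceil x+\xi\rceil-x$, a continuous function of period $1$.

\begin{theorem}\label{T3}
Let arrivals be Bernoulli($p$) with $p<q$. Put $\gamma=\ln(q^2/p^2)$ and
$x_n=\gamma^{-1}\ln\big(p(q-p)^2n/(2q^3)\big)$. Alternation gives
$\EE M_n=x_n+\psi(x_n)+o(1)$. Over all random red/green signals of length $n$
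with $\EE|g|\le n/2$,
\[
\min\EE M_n=x_n+\min\{\psi(x_n),\psi(x_n+\tfrac12)\}+o(1).
\]
This value is attained, up to $o(1)$, by a strategy that depends on $n$ and
has $\PP\{g_t=1\}=1/2$ for every $t$. Its gain over alternation exceeds a
positive constant for infinitely many $n$.
\end{theorem}

At an intersection, the share of green is itself to be chosen. Let two streets
carry independent Bernoulli($p$) and Bernoulli($p'$) arrivals and have room
for $k$ and $k'$ cars. The second street has green exactly when the first has
red. Let $W_n$ be the probability that neither overflows by time $n$.

\begin{theorem}\label{T4}
Let $0<p,p'<1$ and $k,k'\ge1$. There are $\alpha^*\in(0,1)$ and
$\Lambda^*,C>0$ such that $W_n\le Ce^{-n\Lambda^*}$ for every red/green
signal, while $W_n\ge C^{-1}e^{-n\Lambda^*}$ for the balanced signals of slope
$\alpha^*$. Every other periodic red/green signal has a strictly larger decay
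rate. For fixed $p',k,k'$, the slope $\alpha^*$ takes every value in $(0,1)$
as $p$ varies. Hence, for uncountably many $p$, no periodic signal attains the
optimal rate.
\end{theorem}

Finally we return to $\ell$-blocks. As in \cite{FL1}, let $\pi$ be the
stationary distribution of the subwalk observed at the ends of green blocks,
and let $\lambda$ be its clump rate at level $j$.

\begin{theorem}\label{T5}
Let arrivals be Bernoulli($p$) with $p<q$, let $\ell\ge1$, and put (with
principal square roots)
\[
H_\ell=\prod_{\omega^\ell=1}
\left(\frac{q-p+\sqrt{1-4pq\omega}}{2q}\right)^2,\qquad
A(p)=\frac{H_\ell}{\ell(q-p)},\qquad
\chi_\ell=\ell p^2\Big(\frac qp\Big)^\ell A(p)^2 .
\]
For $\ell$-blocks, $\pi_j\sim A(p)(p/q)^{2j}$ and
$\lambda/\pi_j\to\ell q^2A(p)$, as conjectured in \cite{FL1}. Uniformly in $k$,
\[
\PP\{M_n\le k\}=\exp\Big[-\frac{\chi_\ell}{2\ell}\,n\Big(\frac pq\Big)^{2k}\Big]+o(1),
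\]
and $\chi_\ell/(2\ell)$ is strictly increasing in $\ell$.
\end{theorem}

The closest earlier result is Hajek's theorem \cite{Ha} that balanced
admission minimizes the \emph{mean} length of an exponential queue. Altman,
Gaujal and Hordijk \cite{AGH} extended it to many expected costs. Even spacing
is also known to minimize peaks in some deterministic systems \cite{AGH,GWY}.
For random arrivals, \cite{LTX} treats peaks under adaptive scheduling up to
constant factors, and \cite{BJLT} optimizes the green split of a fixed cycle in
heavy traffic. Theorem \ref{T4} concerns products of matrices of arbitrary
size. It parallels known results for $2\times2$ matrices \cite{BM,MS,JP}.

A two-slot example shows why Hajek's inequality does not apply directly. With
Bernoulli arrivals, RG and GR each keep the line empty with probability $q$. A
coin toss between RR and GG does so with probability $(1+q^2)/2>q$. So the
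inequality is false for the overflow probability, and by Theorem \ref{T3} it
is false for $\EE M_n$. The new point, Lemma \ref{L1}, is that it holds for
$-\ln Z_k$. The idea of uncrossing two paths comes from Aubry--Mather theory
\cite{AL}. The random walk estimates are classical \cite{Fe,Ig,KD}, and
Theorem \ref{T5} needs little more than these.

\section{Traffic Light: Arbitrary Signals}

A \emph{staircase} is a nondecreasing integer vector $G=(G_0,\ldots,G_n)$. It
represents the signal $g_t=G_t-G_{t-1}$. The symbols $\vee$ and $\wedge$
denote coordinatewise maximum and minimum. A function $f$ is \emph{submodular}
if $f(G\vee G')+f(G\wedge G')\le f(G)+f(G')$.

\subsection{Uncrossing}

We use the four functions theorem \cite{AD} on the integers: if nonnegative
functions satisfy $f_1(v)f_2(v')\le f_3(v\vee v')f_4(v\wedge v')$ for all
$v,v'\in\ZZ$, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$. The convolution step
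below is a relative of the composition theorem for the hazard rate order
\cite{JKP}.

\begin{lemma}\label{L1}
Under \eqref{LC}, $Z_k(G)Z_k(G')\le Z_k(G\vee G')Z_k(G\wedge G')$ for all
staircases $G,G'$.
\end{lemma}

\begin{proof}
For $u\in\ZZ$ define
\[
\Phi_t(G,u)=\PP\{M_t\le k,\ S_t+G_t\le u\},\qquad
\hat\Phi_t(G,u)=\EE\,\Phi_{t-1}(G,u-a_t).
\]
Both are nondecreasing in $u$. Since
$S_t+G_t=\max\{S_{t-1}+G_{t-1}+a_t,\,G_t\}$,
\begin{equation}\label{rec}
\Phi_t(G,u)=\mathbf 1\{u\ge G_t\}\,\hat\Phi_t\big(G,u\wedge(G_t+k)\big).
\end{equation}
Call a function $\Phi\ge0$ \emph{good} if always
\[
\Phi(G,u)\Phi(G',u')\le\Phi(G\vee G',u\vee u')\,\Phi(G\wedge G',u\wedge u').
\]
Products of good functions are good. So are the indicators
$\mathbf 1\{u\ge G_t\}$, and in particular $\Phi_0$.

Suppose that $\Phi=\Phi_{t-1}$ is good. To show that $\hat\Phi_t$ is good, we
may take $u\le u'$. Let $V=u'-a_t$, so that $\PP\{V\ge v\}=F(u'-v)$. By
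\eqref{LC}, the ratio $F(u-v)/F(u'-v)$ is nonincreasing on $v\le u$, and it
tends to $1$ as $v\to-\infty$. It therefore equals $\PP\{X\ge v\}$ for some
integer random variable $X\le u$, which we take independent of $V$. Then
$V\wedge X$ has the law of $u-a_t$. For fixed $x$, goodness and monotonicity
give
\[
\Phi(G,v\wedge x)\,\Phi(G',v')\le
\Phi(G\vee G',v\vee v')\,\Phi(G\wedge G',v\wedge v'\wedge x).
\]
Multiply by $\PP\{V=v\}\PP\{V=v'\}$ and apply the four functions theorem:
\[
\EE\Phi(G,V\wedge x)\;\EE\Phi(G',V)\le
\EE\Phi(G\vee G',V)\;\EE\Phi(G\wedge G',V\wedge x).
\]
Only one factor on each side depends on $x$. Averaging over the law of $X$
shows that $\hat\Phi_t$ is good.

Now let $m(G,u)=u\wedge(G_t+k)$. The value of $m$ at the meet of two points is
the smaller of its two values, and its value at the join is at least the
larger. As $\hat\Phi_t$ is nondecreasing in $u$, the function
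$\hat\Phi_t(G,m(G,u))$ is good. By \eqref{rec}, so is $\Phi_t$. Finally,
$Z_k(G)=\Phi_n(G,u)$ for large $u$.
\end{proof}

\subsection{Sorting}

The next lemma is a form of Hajek's inequality \cite{Ha}. We include a proof
because Section 4 needs it on a restricted domain. Let $\mathcal L$ be the set
of staircases obeying some given integer bounds (possibly none) on differences
$G_j-G_i$. It is closed under $\vee$, $\wedge$ and the addition of integer
constants.

\begin{lemma}\label{L2}
Let $f$ be a real submodular function on $\mathcal L$ that depends only on the
signal. Let $G\in\mathcal L$ be random with finitely many values, and suppose
that $\EE g_t=\alpha$ for all $t$. Then $\EE f(g)\ge\EE f(b)$, where $b$ is
balanced of slope $\alpha$ with phase uniform on $[0,1)$.
\end{lemma}

\begin{proof}
Put $x=\EE G$. Since $x_t=x_0+\alpha t$, we must prove
$\EE f(G)\ge\int_0^1f(\lfloor x+\phi\rfloor)\,d\phi$. Both sides are
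continuous in the probabilities, so we may assume that $G$ is uniform on a
list $G^1,\ldots,G^N$.

Apply bubble sort to the $NJ$ staircases $G^r+j$, $0\le j<J$, with each
comparison replacing a pair by its meet and join. The sum of the values of $f$
never increases. The result is a chain $K^0\le\cdots\le K^{NJ-1}$ in which
every coordinate has been sorted. Take $C\ge\max|G^r_t|$. For an integer $y$
with $C\le y+1\le J-C$, the number of entries at most $y$ in coordinate $t$ is
\[
\sum_r(y+1-G^r_t)=N(y+1-x_t).
\]
Hence $K^i_t\le y$ if and only if $y\ge\lfloor x_t+i/N\rfloor$. So
$K^i=\lfloor x+i/N\rfloor$ for all but $O(1)$ indices $i$ as $J\to\infty$.
Meets and joins do not raise the largest increment, so $f$ is bounded on the
exceptional $K^i$. Dividing by $NJ$ and letting $J\to\infty$, we get
\[
\EE f(G)\ge\frac1N\sum_{i=0}^{N-1}f(\lfloor x+i/N\rfloor)
=\int_0^1f(\lfloor x+\phi\rfloor)\,d\phi.\qedhere
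\]
\end{proof}

\subsection{Overflow Rate}

The line is monotone in its initial length, and a slot has no arrivals with
probability $F(0)$. Hence words $u,v$ of lengths $i,j$ satisfy
\begin{equation}\label{sub}
\max\{F(0)^jZ_k(u),\,F(0)^iZ_k(v)\}\le Z_k(uv)\le Z_k(u)Z_k(v).
\end{equation}
Let $b$ have slope $\alpha$ and uniform phase. By superadditivity we may define
\begin{equation}\label{lam}
\lambda_k(\alpha)=\lim_{n\to\infty}\frac{-\EE\ln Z_k(b_1\cdots b_n)}n
=\sup_n\frac{-\EE\ln Z_k(b_1\cdots b_n)}n\in[0,-\ln F(0)].
\end{equation}
Apply Lemmas \ref{L1} and \ref{L2} to a mixture of two such signals. This
shows that $\lambda_k$ is convex on $[0,\infty)$. Being bounded, it is
nonincreasing.

For a word $w$ of length $n$, repeated periodically, put
\[
\rho_k(w)=\lim_{N\to\infty}\frac{-\ln Z_k(w^N)}{Nn}\ge\frac{-\ln Z_k(w)}n .
\]
By \eqref{sub}, this rate is unchanged by a cyclic shift of $w$. Lemma
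\ref{L2}, applied to a uniformly random shift, gives
$\rho_k(w)\ge\lambda_k(|w|/n)$. Equality holds if $w$ is balanced of slope
$|w|/n$, because all phases of a rational slope are shifts of one another.

\begin{proof}[Proof of Theorem \ref{T1}]
Obtain $w$ from $g$ by adding $k$ to the first letter. Suppose a period of $w$
starts with at most $k$ cars. From its first slot on, the line is no longer
than one that starts empty under $g$. Thus $Z_k(w^N)\ge Z_k(g)^N$, and so
$-\ln Z_k(g)\ge n\rho_k(w)$. The preceding paragraph now gives
\begin{equation}\label{main}
Z_k(g)\le\exp\Big[-n\lambda_k\Big(\frac{|g|+k}n\Big)\Big]
=e^{-n\rho_k(b)}\le Z_k(b).
\end{equation}
For the converse, note that $Z_0(g)=\prod_tF(g_t)$ and take $g=(x-1,x+1)$.
\end{proof}

For $\alpha>0$, let $-D_k(\alpha)\le0$ be the left derivative of $\lambda_k$
at $\alpha$. By \eqref{main} and convexity, every signal of length $n$
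satisfies
\begin{equation}\label{low}
-\ln Z_k(g)\ge n\lambda_k(\alpha)-D_k(\alpha)\,(|g|-\alpha n+k).
\end{equation}
Every balanced signal of slope $\alpha$ and length $n$ satisfies
\begin{equation}\label{two}
\big|\ln Z_k(b)+n\lambda_k(\alpha)\big|\le(k+1)D_k(\alpha).
\end{equation}
Indeed, one half of \eqref{two} follows from \eqref{low}. For the other half,
first let $\alpha$ be rational. Extend $b$ to a word $bv$ of length $n'$
consisting of whole periods. Then
$-\ln Z_k(b)-\ln Z_k(v)\le n'\lambda_k(\alpha)$, and we apply \eqref{low} to
$v$. If $\alpha$ is irrational, increase the phase slightly so that $b$ is
unchanged and no $\alpha t+\phi$, $0\le t\le n$, is an integer. Then $b$ is
also balanced for all nearby slopes. Let rational slopes increase to $\alpha$,
and use the left continuity of $D_k$.

\section{Traffic Light: Balanced Signals}

We assume \eqref{LC} and \eqref{Cr} in this section. Condition \eqref{LC}
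forces $\PP\{a_1=1\}>0$. So the steps of $Y$ generate $\delta\ZZ$ if
$\delta>0$, and a dense group if $\delta=0$.

\subsection{Busy Cycles}

We recall some facts from \cite[Ch.~XII]{Fe} and \cite{Ig,KD}. They hold for
any nondegenerate random walk satisfying \eqref{Cr}, with span $\delta$ and
with $\mu,H$ as in \eqref{muH}. Put
\[
T=\min\{t\ge1:Y_t\le0\},\qquad \eta=\max_{0\le t<T}Y_t,\qquad
Y^*=\sup_{t\ge0}Y_t .
\]
Then $\PP\{Y^*>x\}\le e^{-\gamma x}$, and $T$ has an exponential moment. Let
$\tilde\PP$ be the law under which each step is tilted by $e^{\gamma Y_1}$. The
Sparre Andersen identities give
\begin{align*}
\PP\{Y^*=0\}&=1/\EE T=\exp\Big(-\sum_m\PP\{Y_m>0\}/m\Big),\\
\tilde\PP\{T=\infty\}&=1-\EE e^{\gamma Y_T}
=\exp\Big(-\sum_m\tilde\PP\{Y_m\le0\}/m\Big).
\end{align*}
The product of these two numbers is $H$. Under $\tilde\PP$, the strict
ascending ladder height has mean $\mu/\tilde\PP\{T=\infty\}$. If $\tilde U$ is
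its renewal measure, then
$\PP\{Y^*\in dx\}=\PP\{Y^*=0\}e^{-\gamma x}\tilde U(dx)$. The renewal theorem
yields the first of the estimates
\begin{equation}\label{tail}
\PP\{Y^*>x\}\sim\frac H\mu\,\frac{\delta}{e^{\gamma\delta}-1}\,e^{-\gamma x},
\qquad \frac{\PP\{\eta>x\}}{\EE T}\sim H\,\PP\{Y^*>x\},
\end{equation}
where $x\to\infty$ (through $\delta\ZZ$ if $\delta>0$). For the second, write
$Y^*=\max\{\eta,Y_T+Y'\}$, where $Y'$ is a copy of $Y^*$ independent of
$(\eta,Y_T)$. Then
\[
\PP\{Y^*>x\}=\PP\{\eta>x\}+\PP\{\eta\le x,\ Y'>x-Y_T\}.
\]
By dominated convergence, the last term is
$(\EE e^{\gamma Y_T}+o(1))\PP\{Y^*>x\}$.

\subsection{Clump Rate}

Section 3 requires slopes that vary with $k$, so we allow this now.

\begin{lemma}\label{L3}
Fix $y\in\delta\ZZ$. If $k\to\infty$ and $\beta=\alpha+(y+o(1))\mu/k$, then
\[
D_k(\beta)=O(ke^{-\gamma k}),\qquad
\lambda_k(\beta)\sim\kappa e^{-\gamma(k+y)} .
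\]
\end{lemma}

\begin{proof}
Define a fluid line by $\bar S_0=0$ and
$\bar S_t=\max\{\bar S_{t-1}+a_t-\beta,0\}$, and let $\bar M_n^\beta$ be its
maximum up to time $n$. Its zeros divide time into i.i.d.\ cycles. If $t_0$ is
its last zero up to time $t$, then the balanced signal of slope $\beta$ gives
\begin{equation}\label{fluid}
S_t=\lceil\bar S_t-u\rceil,\qquad u=\text{fractional part of }\beta t_0+\phi .
\end{equation}
This holds because $S_t$ is the height above its running minimum of the walk
$\lceil a_1+\cdots+a_t-\beta t-\phi\rceil$.

Let $\gamma_\beta$ be the root in \eqref{Cr} for slope $\beta$. It is a smooth
function of $\beta$ near $\alpha$, so $e^{-\gamma_\beta k}=O(e^{-\gamma k})$
whenever $\beta=\alpha+O(1/k)$. By \eqref{fluid},
\begin{equation}\label{lund}
\PP\{S_t>k\}\le e^{-\gamma_\beta k},\qquad \PP\{M_n>k\}\le ne^{-\gamma_\beta k}.
\end{equation}
The events $\{S_t\le k\}$ are decreasing in the arrivals, so Harris's
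inequality gives $\lambda_k(\beta)\le-\ln(1-e^{-\gamma_\beta k})$. Using this
at $\beta-1/k$, together with convexity, we get
$D_k(\beta)\le k\lambda_k(\beta-1/k)=O(ke^{-\gamma k})$.

Now take $n=k^3$ and a uniform phase. By \eqref{two} and \eqref{lund},
\[
n\lambda_k(\beta)=\PP\{M_n>k\}+o(ne^{-\gamma k}).
\]
Two fluid cycles exceed $k$ by time $n$ with probability
$O(n^2e^{-2\gamma k})$. If at most one does, \eqref{fluid} shows that the
conditional probability of $\{M_n>k\}$ given the arrivals is
$\min\{1,(\bar M^\beta_n-k)^+\}$. Hence
\begin{equation}\label{int}
n\lambda_k(\beta)=\int_k^{k+1}\PP\{\bar M_n^\beta>x\}\,dx+o(ne^{-\gamma k}).
\end{equation}

Next, $\bar M_n^\beta=\max_{i\le j\le n}[Y_j-Y_i-(\beta-\alpha)(j-i)]$. We have
$\ln\EE e^{(\gamma\pm s)Y_1}=\pm\mu s+O(s^2)$. Apply Chernoff's bound with
exponent $\gamma+s$ to short windows and $\gamma-s$ to long ones, where $s>0$
is small. For fixed $\epsilon,C>0$ this gives
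\[
\sum_{t:\ |t\mu/k-1|>\epsilon}\PP\{Y_t>k-C-Ct/k\}=o(e^{-\gamma k}).
\]
So, outside an event of probability $o(ne^{-\gamma k})$, a window can carry
$\bar M^\alpha_n$ or $\bar M^\beta_n$ above $k-O(1)$ only if its length is
$(1+o(1))k/\mu$. On such a window $(\beta-\alpha)(j-i)=y+o(1)$. Since
$\PP\{\bar M^\alpha_n>x\}\le ne^{-\gamma x}$, the integral in \eqref{int} may be
replaced by $\int_{k+y}^{k+y+1}\PP\{\bar M_n^\alpha>x\}\,dx$.

The number of cycles of slope $\alpha$ up to time $n$ lies within a factor
$1\pm\epsilon$ of $n/\EE T$, except with probability
$e^{-c_\epsilon n}=o(e^{-\gamma k})$. Therefore
\[
\lambda_k(\beta)=\frac1{\EE T}\int_{k+y}^{k+y+1}\PP\{\eta>x\}\,dx+o(e^{-\gamma k}).
\]
If $\delta>0$, the integrand is constant on each interval
$[j\delta,(j+1)\delta)$. In both cases \eqref{tail} gives
\[
\lambda_k(\beta)\sim\frac{H^2}\mu\,\frac\delta{e^{\gamma\delta}-1}\,
\frac{\delta(1-e^{-\gamma})}{1-e^{-\gamma\delta}}\,e^{-\gamma(k+y)}
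=\kappa e^{-\gamma(k+y)}.\qedhere
\]
\end{proof}

\subsection{Comparison with Other Signals}

\begin{proof}[Proof of Theorem \ref{T2}]
Write $\lambda_k=\lambda_k(\alpha)$, which is nonincreasing in $k$. By Lemma
\ref{L3}, $\lambda_k\asymp e^{-\gamma k}$ and
$D_k(\alpha)\le C(k+1)\lambda_k$ for all $k\ge0$. Let
$K=\lceil3\gamma^{-1}\ln n\rceil$. The limit law follows from \eqref{two} for
$k<K$, and from \eqref{lund} for $k\ge K$.

By conditioning, it suffices to prove \eqref{dom} for deterministic $g$. Put
$\epsilon=(\Delta+\ln n)(\ln n)/n$. The terms with $k\ge K$ total $O(n^{-2})$
by \eqref{lund}. For $k<K$, \eqref{low} and \eqref{two} give
\[
Z_k(g)\le e^{-n\lambda_k(1-C_1\epsilon)},\qquad
Z_k(b)\ge e^{-n\lambda_k(1+C_1\epsilon)} .
\]
If $C_1\epsilon\le1/2$, these terms total at most
$2C_1\epsilon\sum_kn\lambda_ke^{-n\lambda_k/2}=O(\epsilon)$.

Suppose instead that $C_1\epsilon>1/2$. Let $M$ be the maximum under $b$, and
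let $\Theta$ be the length of a window that attains it. The increment of $Y$
over this window exceeds $-1$. With $r=\EE e^{\gamma Y_1/2}<1$, it follows that
$\PP\{\Theta\ge t\}=O(nr^t)$, and so $\EE\Theta=O(\ln n)$. For $k<K$, a
balanced signal of slope $(|g|+k)/n$ has at most
$\zeta=2+(\Delta+K)\Theta/n$ more greens in this window than $b$ has. By
Theorem \ref{T1}, $Z_k(g)\le\PP\{M\le k+\zeta\}$. So the terms with $k<K$
total at most
\[
\sum_k\PP\{k<M\le k+\zeta\}\le\EE\zeta=2+O(\epsilon)=O(\epsilon).\qedhere
\]
\end{proof}

\section{Traffic Light: Fair Signals}

We prove Theorem \ref{T3}. Here $\alpha=\delta=1/2$, the steps of $Y$ are
$\pm1/2$, and $\tilde\PP$ interchanges $p$ and $q$. Thus
$\tilde\PP\{T=\infty\}=q-p$, and
\begin{equation}\label{half}
\mu=\frac{q-p}2,\qquad H=\frac{(q-p)^2}q,\qquad
\kappa=\frac{p(q-p)^2}{2q^3}=\frac H2\big(e^{-\gamma/2}+e^{-\gamma}\big).
\end{equation}
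In particular $\kappa n=e^{\gamma x_n}$. Let $\Psi(x)=x+\psi(x)$. This is the
mean of the integer distribution with distribution function
$k\mapsto\exp(-e^{\gamma(x-k)})$.

\subsection{One Coin Toss}

Let $y\in\{0,\pm1/2\}$, and use a balanced signal of slope
$\beta=1/2+y\mu/x_n$. For $k=x_n+O(1)$, Lemma \ref{L3} and \eqref{two} give
\[
\PP\{M_n\le k\}=\exp(-e^{\gamma(x_n-y-k)})+o(1).
\]
By \eqref{lund}, $\PP\{M_n>k\}=O(e^{-\gamma_\beta(k-x_n)})$ for larger $k$.
For smaller $k$, bound this probability by $1$. Summing over $k$ gives
$\EE M_n\le\Psi(x_n-y)+o(1)$. For $y=0$ equality holds, because \eqref{two}
gives $\PP\{M_n\le k\}\le\exp(-cne^{-\gamma k})$ for $k\le x_n$ and large $n$.

Now toss a fair coin to choose $y=\pm1/2$, and take the phase uniform. Each
slot is green with probability $1/2$, and
\[
\EE M_n\le\tfrac12\Psi(x_n-\tfrac12)+\tfrac12\Psi(x_n+\tfrac12)+o(1)
=x_n+\psi(x_n+\tfrac12)+o(1).
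\]
The better of this strategy and alternation (with uniform phase) gives the
upper bound in Theorem \ref{T3}.

The first Fourier coefficient of $\psi$ is a nonzero multiple of
$\EE e^{2\pi i\xi}=\Gamma(1-2\pi i/\gamma)\ne0$. So $\psi(x)-\psi(x+1/2)$ is
not identically zero. It changes sign under a shift by $1/2$, and hence
exceeds a positive constant on some interval. Since $x_n\to\infty$ and
$x_{n+1}-x_n\to0$, the sequence $x_n$ visits this interval modulo $1$
infinitely often.

\subsection{Lower Bound}

Put $\psi_n=\min\{\psi(x_n),\psi(x_n+1/2)\}$ and
\[
e_n(\epsilon)=\sum_{0\le k<\sqrt n}\big(1-e^{-n\lambda_k(1/2+\epsilon)}\big).
\]
We shall find $s_n\ge0$ with $s_n=O(\ln n)$ such that, uniformly for
$-1/2\le\epsilon\le1$,
\begin{equation}\label{line}
e_n(\epsilon)\ge x_n+\psi_n-\epsilon s_n-o(1).
\end{equation}
This suffices. By \eqref{main} and the monotonicity of $\lambda_k$, we have
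$\EE[M_n\mid g]\ge e_n(\epsilon)$ with $\epsilon=(|g|+\sqrt n)/n-1/2$, and
$\EE\epsilon\le n^{-1/2}$.

Let $R=\lceil(\ln n)^{1/10}\rceil$, $L=R^2$ and $h=\lfloor x_n\rfloor-R$. Let
$\sigma$ be the first time that the fluid line of slope $1/2$ reaches $h$. Let
$I$ be the index of the cycle in which this happens, and let $\tau$ be the time
from the start of that cycle to $\sigma$. Put
$\zeta=\max_{0\le s\le L}(Y_{\sigma+s}-Y_\sigma)$. The variables
$I,\tau,\zeta$ are independent. We take $s_n=\EE\tau$.

The law of $\tau$ is that of the passage time of $Y$ to $h$, conditioned to
precede $T$. This conditional law is the same under $\PP$ and $\tilde\PP$.
Under $\tilde\PP$, the conditioning event has probability at least $q-p$, and
the unconditioned passage time is a sum of $2h$ i.i.d.\ variables of finite
positive variance. Hence $s_n=O(h)$ and $\operatorname{Var}\tau=O(h)$. The
central limit theorem gives $\EE|\tau-s_n|\ge c\sqrt h$. Applying the
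Paley--Zygmund inequality to $(\tau-s_n)^+$ and $(\tau-s_n)^-$, we obtain,
with a new $c>0$,
\begin{equation}\label{spread}
\PP\{\tau\ge s_n+c\sqrt h\}\ge c,\qquad \PP\{\tau\le s_n-c\sqrt h\}\ge c .
\end{equation}

Let $r=\lceil\ln^3n\rceil$ and $n'=\lceil r\,\EE T+r^{3/4}\rceil+L$. By
Chernoff's bound, the first $r$ cycles end by time $n'-L$ except with
probability $o(n^{-2})$. Use the balanced signal of slope $1/2+\epsilon$ with
uniform phase. Consider the window from $\sigma-\tau$ to the time at which
$\zeta$ is attained. If the $r$ cycles end in time and $I\le r$, this window
shows that
\[
M_{n'}\ge X:=\lceil h+\zeta-\epsilon\tau-|\epsilon|L-u\rceil ,
\]
where $u$ is uniform on $[0,1)$ and independent of the arrivals. By
\eqref{lam}, $n'\lambda_k(1/2+\epsilon)\ge\PP\{M_{n'}>k\}$. Using
\eqref{tail}, we deduce
\[
n\lambda_k(\tfrac12+\epsilon)\ge N\,\PP\{X>k\}-o(1/n),\qquad
N:=\frac n{n'}\PP\{I\le r\}\sim nHe^{-\gamma h}\asymp e^{\gamma R}.
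\]
Since $\EE X^2=O(\ln^2n)$, we have $N\sum_{k\ge\sqrt n}\PP\{X>k\}=o(1)$.
Therefore
\begin{equation}\label{en}
e_n(\epsilon)\ge\sum_{k\ge0}\big(1-e^{-N\PP\{X>k\}}\big)-o(1).
\end{equation}

Suppose first that $|\epsilon|\ge R^2/\sqrt h$. By \eqref{spread}, for large
$n$ we have $X\ge x_n-\epsilon s_n+R$ with probability at least $c$. Each term
of \eqref{en} with $k<x_n-\epsilon s_n+R$ is then at least $1-e^{-cN}$. As
$e^{-cN}\ln n\to0$ and $R\to\infty$, \eqref{line} follows.

Suppose next that $|\epsilon|<R^2/\sqrt h$, so that $|\epsilon|L=o(1)$. Write
$2u=\iota+u'$, where $\iota$ is a fair bit and $u'$ is an independent uniform
variable on $[0,1)$. Put
\[
J=\lfloor2\epsilon\tau+2|\epsilon|L+u'\rfloor,\qquad z=k+J/2-h .
\]
Then $J$ is independent of $(\zeta,\iota)$, and $\EE J=2\epsilon s_n+o(1)$.
Because $2\zeta$ is an integer, $X>k$ if and only if $\zeta\ge z+(1+\iota)/2$.
For $v\in\frac12\ZZ$ with $0\le v\le2R+1$,
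\[
\PP\{\zeta\ge v\}=e^{-\gamma v}\,\tilde\PP\{Y\text{ reaches }v\text{ by time }L\}
=e^{-\gamma v}(1-O(R/L)),
\]
by Markov's inequality. Together with \eqref{half}, this gives
\[
N\,\PP\{X>k\mid J\}=(1+o(1))\,e^{\gamma(x_n-J/2-k)}
\qquad\text{uniformly for }0\le z\le2R .
\]
For $z<0$ the left side is at least $cN$. For $z>2R$ the numbers
$e^{\gamma(x_n-J/2-k)}$ total $O(e^{-\gamma R})$. Since
$\Psi(x)\le\sum_{k\ge0}(1-\exp(-e^{\gamma(x-k)}))$, a termwise comparison gives
\[
\sum_{k\ge0}\big(1-e^{-N\PP\{X>k\mid J\}}\big)\ge
\Psi(x_n-J/2)-o(1)-(h+|J|)e^{-cN}.
\]
Now $\Psi(x_n-J/2)\ge x_n-J/2+\psi_n$, because $J$ is an integer. Take
expectations, and use the concavity of $1-e^{-x}$ in \eqref{en}. This proves
\eqref{line} and Theorem \ref{T3}. \qed

\section{Traffic Light: Two Streets}

In this section arrivals are Bernoulli($p$) with $0<p<1$, signals are
red/green, and $k\ge1$.

\subsection{Strict Uncrossing}

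Fix integers $R\ge3$ and $L\ge2$. Let $\mathcal L_R$ consist of the staircases
with $0\le g_t\le1$ and $1\le G_{t+R}-G_t\le R-1$ for all admissible $t$. Put
\[
Q(G)=\sum_{kR<s\le n-L}(G_{s+L}-G_s)^2 .
\]

\begin{lemma}\label{L4}
For some $c>0$ independent of $n$, the function $-\ln Z_k-cQ$ is submodular
on $\mathcal L_R$.
\end{lemma}

\begin{proof}
Let $e_t$ denote a unit vector. Suppose $K\le K'$ are distinct elements of
$\mathcal L_R$. Among the $t$ with $K_t<K'_t$, choose one that minimizes
$K_t-t/2$. Then $K+e_t\in\mathcal L_R$. Indeed, any bound that it might
violate has the form $G_t-G_s\le d$ with $d>(t-s)/2$. If $K_t-K_s=d$, then
$K_s<K'_s$ and $K_s-s/2<K_t-t/2$, contrary to our choice. So $G\wedge G'$ is
joined to each of $G$ and $G'$ by unit steps in $\mathcal L_R$. By
telescoping, it suffices to check submodularity on squares
$K+ie_s+je_t$ in $\mathcal L_R$, where $i,j\in\{0,1\}$ and $s<t$.

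Let $Z_{ij}$ and $Q_{ij}$ be the values on such a square. The number
$Q_{10}+Q_{01}-Q_{00}-Q_{11}$ equals $2$ if $s>kR$ and $t=s+L$, and equals $0$
otherwise. By Lemma \ref{L1}, we need only bound $Z_{00}Z_{11}/(Z_{01}Z_{10})$
away from $1$ in the first case. Adding $e_s$ changes RG to GR in slots
$s,s+1$, and likewise for $e_t$.

Track the vector $f(x)=\PP\{M_m\le k,\ S_m\le x\}$, $0\le x\le k$, as the time
$m$ advances. With $f(-1)=0$ and $f(k+1)=f(k)$, the two colors act by
\[
f^{\rm R}(x)=qf(x)+pf(x-1),\qquad f^{\rm G}(x)=qf(x+1)+pf(x).
\]
Both maps preserve positive nondecreasing vectors. With superscripts read in
time order, direct calculation gives
\begin{equation}\label{comm}
f^{\rm GR}-f^{\rm RG}=pq\big[(f(k)-f(k-1))\,e_k-f(0)\,e_0\big].
\end{equation}
Let $h(x)$ be the probability of no overflow after slot $t+1$, starting from
$x$ cars. Put $v(x)=h(x)-h(x+1)\ge0$, where $h(k+1)=0$. Then $Z_k$ is
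$\sum_xv(x)f(x)$, with $f$ taken at time $t+1$.

Any $kR$ consecutive slots contain at least $k$ of each color. So one pattern
of arrivals empties the line, and another fills it exactly to $k$, without
overflow. With $c_0=\min\{p,q\}^{kR}$, the vector $f$ at time $s-1$ and the
vector $v$ therefore satisfy
\[
f(0)\ge c_0f(k),\qquad f(k)-f(k-1)\ge c_0f(k),\qquad
v(k)\ge c_0\textstyle\sum_xv(x).
\]
After normalizing to $f(k)=\sum v=1$, the pairs with $f$ nondecreasing and
$v\ge0$ that obey these bounds form a compact set. There are finitely many
possible words in slots $s+2,\ldots,t-1$. So it suffices to prove
$Z_{11}/Z_{10}>Z_{01}/Z_{00}$ for each such pair and word.

Let $f_0$ and $f_1$ be the vectors that result from RG and GR in slots
$s,s+1$, and put $r=f_1/f_0$. By \eqref{comm}, $r$ is nondecreasing and
$r(k-1)<r(k)$. A further red slot fixes $r(0)$ and replaces each other $r(x)$
by an average of $r(x-1)$ and $r(x)$ with positive weights. A green slot fixes
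$r(k)$ and similarly averages $r(x)$ and $r(x+1)$. Both properties of $r$ thus
persist until time $t-1$. At that time \eqref{comm} gives
\[
\frac{Z_{i1}}{Z_{i0}}=1+pq\left[v(k)\,\frac{f_i(k)}{Z_{i0}}
\Big(1-\frac{f_i(k-1)}{f_i(k)}\Big)-v(0)\,\frac{f_i(0)}{Z_{i0}}\right].
\]
Here $Z_{i0}$ is a fixed nonnegative linear form in $f_i$, so
$r(0)\le Z_{10}/Z_{00}\le r(k)$. When $i$ passes from $0$ to $1$, the ratio
$f_i(k)/Z_{i0}$ does not decrease and $f_i(0)/Z_{i0}$ does not increase. The
nonnegative factor $1-f_i(k-1)/f_i(k)$ strictly increases. This is the required
inequality.
\end{proof}

Let $\theta$ be the piecewise linear interpolation of $x^2$ at the integers. A
balanced signal of slope $\alpha$ with uniform phase has
$\EE(G_{s+L}-G_s)^2=\theta(L\alpha)$. By Lemmas \ref{L2} and \ref{L4}, applied
as in Section 1.3, $\lambda_k(\alpha)-c\,\theta(L\alpha)$ is convex on
$[1/R,1-1/R]$. As $L$ and $R$ are arbitrary, $\lambda_k$ has a corner at every
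rational in $(0,1)$. In particular, \emph{$\lambda_k$ is strictly convex on
$[0,1]$}.

Next, repeat a word $w$ whose green fraction is $\alpha\in(0,1)$. Take $R$
larger than its length and shift it uniformly at random. The same lemmas give
\[
\rho_k(w)-\lambda_k(\alpha)\ge c\,\big[\EE(G_L-G_0)^2-\theta(L\alpha)\big].
\]
The bracket is positive unless every window of length $L$ has
$\lfloor L\alpha\rfloor$ or $\lceil L\alpha\rceil$ greens. If that holds for
all $L$, then the periodic sequence $G_t-\alpha t$ has oscillation less than
$1$. In that case $G_t=\lfloor\alpha t+\phi\rfloor$ with
$\phi=\max_t(G_t-\alpha t)$. Hence \emph{$\rho_k(w)>\lambda_k(\alpha)$ unless
the periodic signal is balanced}.

\subsection{Optimal Split}

\begin{proof}[Proof of Theorem \ref{T4}]
Let $\tilde\lambda$ be the function \eqref{lam} for the second street, and put
\[
\Lambda(\alpha)=\lambda_k(\alpha)+\tilde\lambda(1-\alpha),\qquad0\le\alpha\le1 .
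\]
If there is no overflow, at most $|g|+k$ cars arrive. So for $\alpha<p$,
Chernoff's bound gives
\begin{equation}\label{KL}
\alpha\ln\frac\alpha p+(1-\alpha)\ln\frac{1-\alpha}q\le\lambda_k(\alpha)\le-\ln q .
\end{equation}
Thus $\lambda_k$ is continuous at $0$, where it equals $-\ln q$. The periodic
signal $\mathrm R^{m-1}\mathrm G$ never overflows if each period has exactly
one arrival. So $\lambda_k(1/m)\le\lambda_k(0)-m^{-1}\ln(mp/q)$, and the slope
of $\lambda_k$ at $0$ is $-\infty$. Its left slope at $1$ is finite, and
$\lambda_k(1)=0$. Therefore the continuous, strictly convex function $\Lambda$
has a unique minimizer $\alpha^*$, which lies in $(0,1)$. Put
$\Lambda^*=\Lambda(\alpha^*)>0$.

By optimality, $\lambda_k$ at $\alpha^*$ and $\tilde\lambda$ at $1-\alpha^*$
have supporting lines with a common slope $-D$. Apply \eqref{main} to both
streets. Their numbers of greens add up to $n$, so
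\[
-\ln W_n\ge n\Lambda^*-D(k+k').
\]
The complement of a finite balanced word of slope $\alpha^*$ is balanced of
slope $1-\alpha^*$. So \eqref{two} gives the lower bound on $W_n$. The claim
about other periodic signals follows from Section 4.1 and the uniqueness of
$\alpha^*$.

Changing $p$ to $\hat p$ changes the log-probability of every arrival pattern
by at most $n\max\{|\ln(\hat p/p)|,|\ln((1-\hat p)/q)|\}$. Hence $\Lambda$ is
continuous in $p$ in the uniform norm, and $\alpha^*$ is continuous in $p$. As
$p\to0$, $\Lambda$ tends uniformly to $\tilde\lambda(1-\alpha)$, whose only
minimizer is $0$. As $p\to1$, \eqref{KL} shows that $\Lambda\to\infty$ uniformly
on compact subsets of $[0,1)$, while $\Lambda(1)$ stays fixed. So $\alpha^*$
has limits $0$ and $1$, and takes every value between them.
\end{proof}

\section{Traffic Light: $\ell$-Blocks}

We prove Theorem \ref{T5}. In this section
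$Y_j=a_1+\cdots+a_{2\ell j}-\ell j$. Section 2.1 applies to this walk, with
$e^\gamma=q^2/p^2$, $\delta=1$ and $\mu=\ell(q-p)$.

\subsection{Stationary Distribution}

The line cannot shrink during red or grow during green. So the subwalk
$S_{2\ell j}$ is $Y$ reflected at zero, and $\pi$ is the law of $Y^*$. By
\eqref{tail}, $\pi_j\sim(H/\mu)e^{-\gamma j}$. It remains to show that
$H=H_\ell$.

Let $B_m$ be the walk with steps $-1,0,1$ of probabilities $q^2,2pq,p^2$, and
put $c_m=\EE\min\{1,e^{\gamma B_m}\}$. Then $\ln H=-\sum_jc_{\ell j}/j$. The
function $\min\{1,e^{\gamma x}\}$ is harmonic for $B$ except at $0$, where one
step lowers its mean by $q-p$. Hence
\begin{equation}\label{cm}
c_m-c_{m+1}=(q-p)\binom{2m}m(pq)^m,\qquad c_0=1,\qquad c_m\to0 .
\end{equation}
With $s=\sqrt{1-4pqz}$, this gives
$\sum_{m\ge1}c_mz^m=4pqz/[s(s+q-p)]$. Dividing by $z$ and integrating,
\begin{equation}\label{gf}
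-\sum_{m\ge1}\frac{c_m}mz^m=2\ln\frac{q-p+\sqrt{1-4pqz}}{2q},
\qquad|z|<\frac1{4pq}.
\end{equation}
Summing over the $\ell$th roots of unity gives $H=H_\ell$. For $\ell=2$ we
recover $A(p)=(q-p)[1+(q-p)\sqrt{1+4pq}\,]/(4q^4)$, as in \cite{FL1}.

\subsection{Clump Rate}

A clump is a busy cycle of the subwalk that reaches level $j$ or
higher.\endnote{Asymptotically this agrees with the definition of $\lambda$ by
a linear system in \cite{FL1}. Such a cycle must enter
$\Omega=\{j,\ldots,j+\ell-1\}$. Classify cycles by their point of first entry.
The vector of entry rates, multiplied by the Green matrix on $\Omega$ of the
walk killed at $T$, equals $(\pi_j,\ldots,\pi_{j+\ell-1})$. As $j\to\infty$,
this matrix tends to the Green matrix of the free walk, which is the matrix of
that system. The limit is invertible, its inverse being the identity minus the
kernel of first return to $\Omega$.} By \eqref{tail},
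\[
\lambda=\frac{\PP\{\eta\ge j\}}{\EE T}\sim\frac{H_\ell}{1-p^2/q^2}\,\pi_j
=\ell q^2A(p)\,\pi_j .
\]

The line itself peaks at the ends of red blocks. Let $R_j$ count the arrivals
in the $j$th red block. The peak during the first busy cycle is
$\eta^\circ=\max_{0\le j<T}(Y_j+R_{j+1})$. Put
$Y^\circ=\sup_{j\ge0}(Y_j+R_{j+1})$. The walk $Y_j+R_{j+1}-R_1$ has the law of
$Y$ and is independent of $R_1$. So
\[
\PP\{Y^\circ>k\}\sim\EE e^{\gamma R_1}\,\PP\{Y^*>k\}=(q/p)^\ell\,\PP\{Y^*>k\}.
\]
The proof of the second estimate in \eqref{tail} applies unchanged to
$(\eta^\circ,Y^\circ)$. It gives
\[
\frac{\PP\{\eta^\circ>k\}}{\EE T}\sim
H_\ell\Big(\frac qp\Big)^\ell A(p)\,\frac{p^2}{q-p}\,e^{-\gamma k}
=\chi_\ell\Big(\frac pq\Big)^{2k}.
\]
For each $\epsilon>0$, with probability tending to $1$, $M_n$ lies between the
maxima of the first $(1\pm\epsilon)n/(2\ell\,\EE T)$ cycle peaks. These peaks
are i.i.d., and the limit law follows.

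For monotonicity, let $\nu$ be the image under $x=4pq\cos^2t$ of the measure
$(q-p)\,dt/[\pi(1-x)]$ on $0<t<\pi$. By \eqref{cm}, $c_m=\int x^m\,d\nu$. So
$\nu$ is a probability measure, and $\ln H_\ell=\int\ln(1-x^\ell)\,d\nu$. The
left side of \eqref{gf} equals $\int\ln(1-zx)\,d\nu$. Continuing analytically
and letting $z\to-\infty$, we find $\int\ln x\,d\nu=\ln(p/q)$. Therefore
\[
\frac{\chi_\ell}{2\ell}=\frac{p^2}{2(q-p)^2}
\exp\left(2\int\ln\frac{x^{-\ell/2}-x^{\ell/2}}{\ell}\,d\nu(x)\right).
\]
Since $\sinh(\ell y)/\ell$ increases strictly with $\ell$ for every $y>0$, so
does $\chi_\ell/(2\ell)$. \qed

\medskip
We leave two problems open. Condition \eqref{LC} is necessary for Theorem
\ref{T1}, but we do not know how far it can be weakened in Theorem \ref{T2}.
Also, our signals change color at no cost. If each change wastes a slot, then
Lemma \ref{L1} no longer applies to the two-street problem, and we do not know
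the optimal signal.

\begingroup
\renewcommand{\enotesize}{\normalsize}
\theendnotes
\endgroup

\end{document}
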